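\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep,leftmargin=1.8em}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathscr F}
\newcommand{\Et}{\mathbb E_t}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Net}{\mathcal N}
\newcommand{\Blk}{\mathcal B}
\newcommand{\one}{\mathbf 1}

\title{Optimal Regret Rates for Adaptive Control of\\ Lipschitz-Parameterized Nonlinear Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive tracking is considered for minimum-phase nonlinear autoregressive systems whose models depend on a $d$-dimensional parameter and have inverses of linear growth. The noise is a martingale difference sequence with bounded conditional variance and bounded conditional moments of order $\beta>2$. A certainty-equivalence regulator is constructed in which sequential tests replace least squares. First, if the models are Lipschitz in the parameter and their differences grow linearly in the regressor, the regret is almost surely $o(b_T)$ for every nondecreasing sequence with $\liminf b_T/T^{d/(d+2)}>0$ and $\sum_T b_T^{-\beta/2}<\infty$. If either condition fails, there is a family in this class on which no causal controller has regret $O(b_T)$ for all parameter values. This removes a logarithmic factor, and for an intermediate range of $\beta$ a power of $T$, from the sharp least-squares rates of H.~Li (2026). Second, asymptotically optimal tracking is achievable for all Lipschitz families with model differences of growth $x\phi(x)$, $\phi$ nondecreasing, if and only if $\phi(x)=O((\log x)^{1/d})$. Neither upper bound needs a known bound on the parameter or on the noise. Finally, for bounded parameter sets and linear growth, unmodeled dynamics of small relative size $\delta$ leave a tracking residual of order $\delta^2$ instead of $\delta^{4/(d+2)}$.
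\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

A self-tuning regulator fits a model to the input--output record and then acts as if the fitted model were exact \cite{astrom}. For linear plants, the theory of least squares (LS) combined with this certainty-equivalence (CE) rule is well developed. Far less structure is available when the model, like a neural network, is nonlinear in its parameter.

H.~Li \cite{li} recently proved that nonlinear LS with CE control still tracks asymptotically optimally. The parameter must lie in a known compact subset of $\R^d$, each model must be invertible, the plant must be minimum phase, and model differences must grow at most linearly in the regressor. For Lipschitz parameterizations and noise with conditional moments of order $\beta>2$, the regret obtained there is of order
\begin{equation}\label{eq:ls}
 T^{\frac d{d+2}}(\log T)^{\frac2{d+2}}+T^{\frac2\beta}\ell_1(T)+T^{1-\kappa_e}\ell_2(T),
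 \qquad
 \kappa_e=\frac{2[\beta^2+2d(\beta-1)]}{\beta[(d+2)\beta+2d(d+1)]},
\end{equation}
where $\ell_1,\ell_2$ are logarithmic factors. Examples in \cite{li} show that LS really incurs each of the three terms when it dominates. They do not show which terms belong to the control problem and which to the estimator. Nor is it determined there how far beyond linear growth one can go.

This paper answers both questions. LS compares all parameter values at once, and so pays for the largest of many noise fluctuations. The regulator studied here instead tests the candidate currently in use and discards it when it tracks poorly. False alarms then have to be controlled only at the true parameter.

\subsection{Related work}

Stability, optimality and logarithm laws for linear self-tuning regulators were proved in \cite{guochen,guo1995}, and self-convergence of weighted LS in \cite{guo1996}. For nonlinear parameterizations, \cite{zhang} treats monotone nonlinear maps of linear dynamics by a weighted LS method. The closest work is \cite{li}, whose bounds are, to our knowledge, the best available without such structure. We adopt its formulation. We also use its idea of counting the times at which the model error is comparable to the signal, together with the weighted signal energy of \cite{guo1995}.

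Limits of feedback under superlinear growth were found in \cite{guo1997,xieguo} for linear parameterizations and in \cite{liguo,liu} for particular nonlinear ones. The thresholds there concern powers of the state and rely on the form of the model. The threshold found here concerns the class of all invertible Lipschitz families, and it is logarithmic.

Searching through controllers in a fixed order goes back to \cite{martensson,fubarmish}, and discarding controllers contradicted by data to \cite{safonov}. Finite mistake bounds under bounded disturbances appear in \cite{ho}, and horizon-free bounds for noiseless online regression in \cite{doron}. Our tests combine mixtures of supermartingales \cite{robbins}, in the betting form of \cite{shafer}, with Catoni-type truncation \cite{catoni,wangramdas}. The fallback to coarser tests is in the spirit of \cite{lepski}. In bandit problems, knowing the optimal value is known to remove logarithmic factors \cite{bubeck}; the reference signal plays that role here. The first of our lower bounds adapts the nested construction for metric bandits in \cite{kleinberg}.

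\subsection{Main contributions and organization}

Throughout, the models are invertible with linear growth, the plant is minimum phase, and the noise is a martingale difference sequence with bounded conditional variance and linearly growing energy. One regulator gives all the upper bounds below.
\begin{enumerate}[label=(\roman*)]
\item The stability and optimality theorem of \cite{li} is extended to unbounded parameter sets. For Lipschitz families and $\beta>2$, it is also extended to model differences of growth $x(\log x)^{1/d}$. At any larger nondecreasing multiple of $x$, some such family cannot be stabilized by any controller (Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}).
\item For Lipschitz families with linear growth and $\beta>2$, the achievable almost-sure regret rates are characterized exactly, in the worst case over families and among all causal controllers. The logarithm in the first term of \eqref{eq:ls} and the whole third term disappear (Theorem~\ref{thm:rates} and Proposition~\ref{prop:lower}).
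\item For bounded parameter sets, linear growth and $\beta>2$, the residual caused by small unmodeled dynamics is reduced from $\delta^{4/(d+2)}$ to $\delta^2$. The stability margin is explicit (Theorem~\ref{thm:robust}).
\end{enumerate}
These gains come from a new estimator; \cite{li} shows that LS cannot attain the rates in (ii). Unlike LS, the estimator uses the modulus of continuity of the known model family. It searches over grids and is not claimed to be efficient.

Section~\ref{sec:form} sets up the problem, and Section~\ref{sec:alg} defines the regulator. Section~\ref{sec:results} states the results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} concludes. The lower bounds and the auxiliary lemmas are proved in the two appendices.

\section{Problem Formulation}\label{sec:form}

\subsection{Notation}

Write $\Et=\E[\,\cdot\mid\F_t]$ for a filtration $(\F_t)$. Regressors carry the Euclidean norm $\|\cdot\|$, and parameters the maximum norm $|\cdot|_\infty$. The cardinality of a set $A$ is $\#A$, and $\operatorname{sat}(x)=\max\{-1,\min\{1,x\}\}$. Constants $C$, and those in $O(\cdot)$, may depend on the sample path unless they are called deterministic. Put
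\[
 \gamma=2+4/d,\qquad\text{so that}\qquad 2/\gamma=d/(d+2).
\]

\subsection{System and assumptions}

For integers $p\ge1$ and $q\ge0$, consider
\begin{equation}\label{eq:plant}
 y_{t+1}=f(\theta^*,Y_t,U_t)+w_{t+1},\qquad t\ge0,
\end{equation}
with $Y_t=(y_t,\dots,y_{t-p+1})$, $U_t^-=(u_{t-1},\dots,u_{t-q})$ and $U_t=(u_t,U_t^-)$. The initial data are deterministic and $w_0=0$. The variables $y_t,u_t,w_t$ and the reference $r_{t+1}$ are $\F_t$-measurable, and $|r_{t+1}|\le\bar r$.

\begin{assumption}[Parameter continuity]\label{ass:family}
The function $f$ is Borel, and $\theta^*$ lies in a known Borel set $\Theta\subset\R^d$, translated so that $0\in\Theta$. Put $\Theta_j=\Theta\cap[-j,j)^d$. There are known finite nondecreasing functions $\phi\ge1$ and $\omega_1,\omega_2,\dots$, with $\omega_j(h)\to0$ as $h\to0$, such that
\[
 |f(\theta,Y,U)-f(\vartheta,Y,U)|\le x\,\phi(x)\,\omega_j(|\theta-\vartheta|_\infty),
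 \qquad x=1+\|Y\|+\|U\|,
\]
for all $\theta,\vartheta\in\Theta_j$ and all $Y,U$. If $\Theta$ is bounded, $\omega_j$ is taken independent of $j$.
\end{assumption}

The family is called \emph{Lipschitz} if $\omega_j(h)=L_jh$ for every $j$. Write
\[
 x_t=1+\|Y_t\|+\|U_t\|,\qquad \zeta_t=x_t\phi(x_t),\qquad f_t(\theta)=f(\theta,Y_t,U_t).
\]

\begin{assumption}[Inversion and minimum phase]\label{ass:inv}
There are a Borel map $\psi$ and constants $K_j$ such that, almost surely, for all $t$, $j$ and $\theta\in\Theta_j$, the input $u=\psi(\theta,Y_t,U_t^-,r_{t+1})$ satisfies
\[
 f(\theta,Y_t,(u,U_t^-))=r_{t+1},\qquad |u|\le K_j(1+\|Y_t\|+\|U_t^-\|).
\]
If $q\ge1$, then for some $\lambda\in(0,1)$ the closed-loop trajectory satisfies
\begin{equation}\label{eq:mp}
 |u_{t-1}|=O(V_t)\quad\text{a.s.},\qquad
 V_t^2=1+\sum_{s=0}^t\lambda^{t-s}(y_s^2+w_s^2).
\end{equation}
\end{assumption}

If $q=0$, define $V_t$ with any $\lambda\in(0,1)$. Put $\rho=\sqrt\lambda$.

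\begin{assumption}[Noise]\label{ass:noise}
Almost surely, $\Et w_{t+1}=0$ and $\Et w_{t+1}^2\le\sigma^2$ for an unknown deterministic $\sigma$, and $W_T:=\sum_{t=1}^Tw_t^2=O(T)$.
\end{assumption}

Some results also use the moment condition
\begin{equation}\label{eq:moment}
 \sup_t\Et|w_{t+1}|^\beta<\infty\quad\text{a.s.},\qquad\text{for some }\beta>2,
\end{equation}
which implies $W_T=O(T)$. The setting of \cite{li} is the special case in which $\Theta$ is compact, $\phi\equiv1$, $\Et w_{t+1}^2=\sigma^2$ and \eqref{eq:moment} holds.

\subsection{Prediction and tracking criteria}

For any causal controller define
\[
 \Delta_t=r_{t+1}-f_t(\theta^*),\qquad z_{t+1}=y_{t+1}-r_{t+1},\qquad
 \Reg_T=\sum_{t<T}\Delta_t^2,\qquad \mathcal J_T=\frac1T\sum_{t<T}z_{t+1}^2 .
\]
Under CE control with estimate $\hat\theta_t$ one has $\Delta_t=f_t(\hat\theta_t)-f_t(\theta^*)$, so $\Reg_T$ is the regret of \cite{li}. Since $z_{t+1}=w_{t+1}-\Delta_t$, Lemma~\ref{lem:noise} below gives
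\begin{equation}\label{eq:transfer}
 T\mathcal J_T-W_T=(1+o(1))\Reg_T+O(1)\quad\text{a.s.}
\end{equation}
Thus $\Reg_T=o(T)$ means asymptotically optimal tracking. The remaining term $W_T/T$ does not depend on the controller when the noise is exogenous, and it tends to $\sigma^2$ in the setting of \cite{li}.

\section{Adaptive Control Algorithm}\label{sec:alg}

\subsection{Grids and sequential tests}

The regulator works in phases $j=1,2,\dots$. In phase $j$ it acts on the guess that $\theta^*\in\Theta_j$ and $\sigma\le j$.

\medskip\noindent\textit{Grids.}
For $k\ge0$, let $n_j(k)$ be the least integer $n\ge k$ with $\omega_j(2^{-n})\le2^{-k}$. The \emph{$(j,k)$-cubes} are the half-open dyadic cubes of side $2^{-n_j(k)}$ that tile $[-j,j)^d$. Then
\begin{equation}\label{eq:cube}
 |f_t(\theta)-f_t(\vartheta)|\le2^{-k}\zeta_t
 \quad\text{if $\theta,\vartheta\in\Theta$ lie in the same $(j,k)$-cube.}
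\end{equation}
Fix a set $\Net_{j,k}$ containing one point of $\Theta$ from each $(j,k)$-cube that meets $\Theta$. Fix also an order of the unit cubes and an order of the $2^d$ children of each dyadic cube. This orders the cubes of each size lexicographically. For a Lipschitz family, $n_j(k)-k$ does not depend on $k$.

\medskip\noindent\textit{Payoffs.}
For $l\ge1$, $\tau\ge2$ and $D\ne0$, define
\[
 X_{l,\tau}(D,z)=
 \begin{cases}
 \operatorname{sat}\!\Big(\dfrac{D(z-D/2)}{8(l^2+D^2)}\Big),&|D|<4le^\tau,\\[2ex]
 \tau\operatorname{sgn}\big(D(z-D/2)\big),&|D|\ge4le^\tau.
 \end{cases}
\]
This is the logarithmic payoff of a bet that $z$ has mean near $D$ rather than near $0$.

\medskip\noindent\textit{Tests.}
Put $m_t=\lfloor(d+2)^{-1}\log_2(t+1)\rfloor$. For each index $i\ge0$, phase $j$ has two tests: a \emph{fixed} test of level $k=i$, and a \emph{moving} test whose level at time $t$ is $k=i+m_t$. Both have threshold $\tau=i+j+1$, and both run at the times $t\ge i$ of the phase. A \emph{block} of a test is a maximal interval of such times on which its level is constant.

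At the start of a block of level $k$, the test gives capital $2^{j-1-l}/\#\Net_{l,k}$ to each \emph{bettor} $(l,\vartheta)$ with $l\ge j$ and $\vartheta\in\Net_{l,k}$. The total is one. At a time $t$ in the block, put $D=f_t(\vartheta)-r_{t+1}$. The bettor bets if
\begin{equation}\label{eq:bet}
 l\le t\quad\text{and}\quad |D|\ge8\cdot2^{-k}\zeta_t .
\end{equation}
Its capital is then multiplied by $\exp X_{l,\tau}(D,z_{t+1})$; otherwise it is unchanged. Let $\xi_{t+1}$ be the resulting increment of the logarithm of the total capital. Note that $|\xi_{t+1}|\le\tau$.

Each test keeps a \emph{score} $S_t:[-j,j)^d\to\R$, which is zero at the start of the phase. When the test runs,
\begin{equation}\label{eq:score}
 S_{t+1}=S_t+\xi_{t+1}\one_{Q_t},\qquad Q_t=\text{the $(j,k)$-cube containing }\hat\theta_t .
\end{equation}
Scores are not reset between blocks. The test \emph{rejects} $\theta$ once its score at $\theta$ reaches $\tau$, and the rejection stands until the phase ends.

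\subsection{Parameter selection and model inversion}

\noindent\textbf{Algorithm 1.} Start with $j=1$. At each time $t$:
\begin{enumerate}
\item If $t=2^{2^n}$ for an integer $n\ge0$ and every point of $\Theta_j$ has been rejected by some test, begin phase $j+1$.
\item Let $\mathcal A_t$ be the set of points of $\Theta_j$ rejected by no test. If it is empty, use instead the points of $\Theta_j$ rejected by no fixed test of index less than $i$, where $i\le t$ is the largest integer for which such points exist.
\item Let $\hat\theta_t$ be the point of $\Net_{j,t+m_t}$ in the first $(j,t+m_t)$-cube that meets $\mathcal A_t$.
\item Apply $u_t=\psi(\hat\theta_t,Y_t,U_t^-,r_{t+1})$, observe $y_{t+1}$, and update the running tests.
\end{enumerate}

\medskip
All scores so far are constant on $(j,t+m_t)$-cubes, so $\hat\theta_t\in\mathcal A_t$. Only finitely many tests and bettors act at each time. Hence every step is a finite computation, and $\hat\theta_t$ is $\F_t$-measurable.

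\begin{remark}
Capital is shared over the whole parameter space, so the bettors learn in which direction to bet at a small total cost. Blame is assigned only to the cube in use. A moving test carries its score over to finer grids, which lets its threshold stay constant as $T$ grows; this is what removes the logarithm. The fixed tests deal with large errors. Bettors with $l>j$ keep the tests effective when the guess of the phase is wrong.
\end{remark}

\section{Main Results}\label{sec:results}

\subsection{Lemmas on one-step prediction errors}

The two lemmas concern Algorithm~1. Of Assumption~\ref{ass:inv} they use only the identity $f_t(\hat\theta_t)=r_{t+1}$, and they do not restrict $\phi$. Define the increasing sets of times
\[
 E_k=\{t\ge0:\ |\Delta_t|>9\cdot2^{-k}\zeta_t\},\qquad k\ge0 .
\]

\begin{lemma}[General modulus]\label{lem:general}
Under Assumptions~\ref{ass:family}--\ref{ass:noise}, almost surely, there is a last phase, $\hat\theta_t$ converges, and every $E_k$ is finite. In particular, $\Delta_t=o(\zeta_t)$.
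\end{lemma}

\begin{lemma}[Lipschitz families]\label{lem:lip}
If in addition the family is Lipschitz, then almost surely, as $k\to\infty$,
\begin{equation}\label{eq:counts}
 \#\{t\in E_k:|\Delta_t|\ge1\}=O(k2^{kd}),\qquad
 \#\{t\in E_k:|\Delta_t|\ge3^k\}=o(2^{kd}).
\end{equation}
Moreover, almost surely on the event that $\sum_{t<T}\zeta_t^2=O(T)$,
\begin{equation}\label{eq:open}
 \Reg_T=o\Big(\Big(\sum_{t<T}\zeta_t^\gamma\Big)^{d/(d+2)}\Big).
\end{equation}
\end{lemma}

\subsection{Closed-loop stability and asymptotically optimal tracking}

\subsubsection{Stability and optimal tracking}

\begin{theorem}[Sublinear regret]\label{thm:main}
Let Assumptions~\ref{ass:family}--\ref{ass:noise} hold. Suppose that either
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\phi\equiv1$, or
\item the family is Lipschitz, \eqref{eq:moment} holds, and $\phi(x)=O((\log x)^{1/d})$ as $x\to\infty$.
\end{enumerate}
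Then under Algorithm~1, almost surely, $\hat\theta_t$ converges and
\[
 \sum_{t<T}(y_t^2+u_t^2)=O(T),\qquad \Reg_T=o(T),\qquad \mathcal J_T-W_T/T\to0 .
\]
\end{theorem}

No excitation is used, and the limit of $\hat\theta_t$ need not be $\theta^*$.

\subsubsection{Convergence rates under Lipschitz continuity}

Call a positive nondecreasing sequence $(b_T)$ \emph{$\beta$-admissible} if
\begin{equation}\label{eq:adm}
 \liminf_{T\to\infty}\frac{b_T}{T^{d/(d+2)}}>0\qquad\text{and}\qquad\sum_Tb_T^{-\beta/2}<\infty .
\end{equation}

\begin{theorem}[Regret rates]\label{thm:rates}
Let Assumptions~\ref{ass:family}--\ref{ass:noise} hold for a Lipschitz family, and use Algorithm~1.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\phi\equiv1$, then
\begin{equation}\label{eq:rate}
 \Reg_T=o\Big(\Big(T+\sum_{t\le T}|w_t|^{2+4/d}\Big)^{d/(d+2)}\Big)\quad\text{a.s.}
\end{equation}
If \eqref{eq:moment} also holds, then $\Reg_T=o(b_T)$ a.s.\ for every $\beta$-admissible $(b_T)$.
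\item If $\phi(x)=O((\log x)^{1/d})$ and \eqref{eq:moment} holds, then $\Reg_T=o(T^{d/(d+2)}+T^{2/\beta+\epsilon})$ a.s.\ for every $\epsilon>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
By \eqref{eq:transfer}, the same bounds hold for $T\mathcal J_T-W_T$. For $\beta>2+4/d$ the regret is $o(T^{d/(d+2)})$. The exponent $1-\kappa_e$ in \eqref{eq:ls} exceeds $d/(d+2)$ exactly when $\beta<d+2$, so the gain over LS is a power of $T$ whenever $2+4/d<\beta<d+2$. For $d=10$ and $\beta=3$, the exponent falls from $335/384$ to $5/6$. The number of noise moments needed for the best exponent now decreases with $d$.
\end{remark}

In the next statement a causal controller may be randomized, and it may know everything about the system except $\theta^*$.

\begin{proposition}[Sharpness for all causal controllers]\label{prop:lower}
Fix $d\ge1$ and $\beta>2$. In each case below there are a Lipschitz family and a noise law satisfying Assumptions~\ref{ass:family}--\ref{ass:noise} and \eqref{eq:moment}, such that for every causal controller the stated conclusion holds almost surely for some $\theta^*\in\Theta$. In all cases $\Theta$ is compact, $f$ is continuous, $p=1$, $q=0$, $r_t\equiv0$, and the noise is independent with variance one.
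\begin{enumerate}[label=\textup{(\roman*)}]
\item If $b_T>0$ and $\liminf b_T/T^{d/(d+2)}=0$, then $\limsup\Reg_T/b_T=\infty$. Here $\phi\equiv1$ and the noise is Gaussian.
\item If $b_T>0$ is nondecreasing and $\sum b_T^{-\beta/2}=\infty$, then $\limsup\Reg_T/b_T=\infty$. Here $\phi\equiv1$.
\item If a nondecreasing $\phi\ge1$ with $\limsup_{x\to\infty}\phi(x)/(\log x)^{1/d}=\infty$ is prescribed, then $\limsup|y_t|/t^s=\infty$ for every $s>0$.
\end{enumerate}
\end{proposition}

Hence, for Lipschitz families with $\phi\equiv1$ and noise satisfying \eqref{eq:moment}, a nondecreasing rate can be guaranteed over the whole class if and only if it satisfies \eqref{eq:adm}. Likewise, the growth condition in Theorem~\ref{thm:main}(b) is necessary and sufficient. These are worst-case statements, and the examples use models that are not monotone in the input. Special families, such as linear ones, allow much smaller regret. The proof is in Appendix~\ref{app:lower}.

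\subsubsection{Robustness to unmodeled dynamics}

Now apply Algorithm~1, unchanged, to
\begin{equation}\label{eq:pert}
 y_{t+1}=f_t(\theta^*)+\eta_t+w_{t+1},\qquad|\eta_t|\le\delta x_t .
\end{equation}
Here $\eta_t$ is $\F_t$-measurable, and $\delta$ is deterministic and unknown to the regulator. The definitions of $\Delta_t$ and $\Reg_T$ are kept, so that $z_{t+1}=\eta_t-\Delta_t+w_{t+1}$.

\begin{theorem}[Quadratic residual]\label{thm:robust}
Let $\Theta$ be bounded and $\phi\equiv1$. Let Assumptions~\ref{ass:family}--\ref{ass:noise} and \eqref{eq:moment} hold along the perturbed trajectory. Suppose that, for a deterministic $c_*\ge1$, almost surely $x_t\le c_*V_{t+1}$ for all large $t$. If
\[
 0<\delta\le\delta_0:=\frac{1-\rho}{38c_*},
\]
then almost surely $\sum_{t<T}(y_t^2+u_t^2)=O(T)$ and
\[
 \limsup_{T\to\infty}\max\Big\{\frac{\Reg_T}T,\ \Big|\mathcal J_T-\frac{W_T}T\Big|\Big\}
 \le\Big(\frac{76c_*(1+\bar r+2\sigma)}{1-\rho}\Big)^2\delta^2 .
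\]
\end{theorem}

\begin{remark}
The hypotheses of \cite[Theorem~3]{li} provide such a $c_*$. For $q=0$ it comes from the growth bound on $\psi$. For $q\ge1$ the constant in \eqref{eq:mp} is assumed deterministic there, and $c_*$ depends only on that constant and on $p,q,\lambda$. In this case $\delta_0$ does not depend on $d$, $\Theta$, the modulus or $\psi$. So enlarging an invertible network model does not reduce the margin of this regulator, a concern raised for LS in \cite[Remark~7]{li}. The order $\delta^2$ for the tracking error is best possible: for $f=u$ and independent unobserved random signs $\eta_t=\pm\delta$, every controller has $\liminf(\mathcal J_T-W_T/T)\ge\delta^2$.
\end{remark}

\section{Proofs}\label{sec:proofs}

Two auxiliary lemmas come first; they are proved in Appendix~\ref{app:aux}. We also use Ville's inequality: a nonnegative supermartingale starting at one ever reaches $e^a$ with probability at most $e^{-a}$.

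\begin{lemma}\label{lem:noise}
Under Assumption~\ref{ass:noise}, if $a_t$ is finite and $\F_t$-measurable, then
\[
 \sum_{t<T}a_tw_{t+1}=o\Big(\sum_{t<T}a_t^2\Big)+O(1)\quad\text{a.s.}
\]
If \eqref{eq:moment} holds as well, then almost surely:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\sum_{t\le T}|w_t|^s=O(T)$ for $0<s<\beta$, and $\limsup W_T/T\le\sigma^2$;
\item $\sum_{t\le T}|w_t|^\beta=o(b_T^{\beta/2})$ for any fixed positive nondecreasing $(b_T)$ with $\sum b_T^{-\beta/2}<\infty$. In particular, $\max_{t\le T}|w_t|\le T^{1/\beta+o(1)}$.
\end{enumerate}
\end{lemma}

Define $I_{l,\tau}(D)=D^2/[64(l^2+D^2)]$ if $|D|<4le^\tau$, and $I_{l,\tau}(D)=\tau/2$ otherwise.

\begin{lemma}\label{lem:bet}
Let Assumption~\ref{ass:noise} hold with $\sigma\le l$. If $D\ne0$ and $\mu$ are $\F_t$-measurable and $|\mu|\le|D|/4$, then
\[
 \Et\, e^{X_{l,\tau}(D,\,\mu+w_{t+1})}\le e^{-I_{l,\tau}(D)},\qquad
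 \Et\, e^{-X_{l,\tau}(D,\,D+\mu+w_{t+1})}\le e^{-I_{l,\tau}(D)} .
\]
\end{lemma}

The next lemma contains the probabilistic analysis of the tests. It is stated for \eqref{eq:pert}, with $\delta=0$ allowed. Call a test \emph{valid} if all its levels satisfy $2^{-k}\ge\delta$; for $\delta=0$ every test is valid. Fix an integer $j^*\ge\sigma$ with $\theta^*\in\Theta_{j^*}$.

\begin{lemma}[Properties of the tests]\label{lem:tests}
Under Assumptions~\ref{ass:family}--\ref{ass:noise}, the following hold almost surely.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For all sufficiently large $j$, no valid test rejects $\theta^*$ in phase $j$.
\item There is a finite random $Z\ge0$ with the following property. Let $\Blk$ be a block of level $k$ of a valid test of index $i$ in phase $j$, and put $l=\max\{j,j^*\}$. Then for every $T$,
\begin{equation}\label{eq:power}
 \sum_{t\in\Blk\cap E_k,\ l\le t<T}\iota_t\ \le\sum_{t\in\Blk,\ t<T}\xi_{t+1}+\log\#\Net_{l,k}+i+k+2l+Z,
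\end{equation}
where $\iota_t=\tau/2$ if $|\Delta_t|\ge5le^\tau$, and $\iota_t=\min\{1,\Delta_t^2\}/(200l^2)$ otherwise.
\item If no estimate selected in a phase has already been rejected by a given test, then the score of that test is at most $2\tau$ everywhere, throughout the phase.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider a valid test in a phase $j\ge j^*$, and a time $t$ at which it runs with $\theta^*\in Q_t$. By \eqref{eq:cube}, $z_{t+1}=\mu+w_{t+1}$ with
\[
 |\mu|=|\eta_t-\Delta_t|\le2\cdot2^{-k}\zeta_t .
\]
Every bettor satisfying \eqref{eq:bet} therefore has $|\mu|\le|D|/4$, and it has $l\ge j\ge\sigma$. By Lemma~\ref{lem:bet}, its capital factor has conditional mean at most one. Since $e^{\xi_{t+1}}$ is an average of capital factors with $\F_t$-measurable weights, $\Et e^{\xi_{t+1}}\le1$.

Thus $\exp S_t(\theta^*)$, held constant outside the phase, is a supermartingale starting at one. The test rejects $\theta^*$ with probability at most $e^{-(i+j+1)}$. These bounds are summable over $i$ and $j$, and the Borel--Cantelli lemma gives (a).

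(b) Fix the type of the test and $i,j,k$. There is at most one corresponding block, and $\{t\in\Blk\}\in\F_t$. Let $\vartheta\in\Net_{l,k}$ lie in the $(l,k)$-cube of $\theta^*$, and follow the bettor $(l,\vartheta)$. Write $D_t=f_t(\vartheta)-r_{t+1}$, and let $X_t$ be its logarithmic payoff. By \eqref{eq:cube},
\begin{equation}\label{eq:close}
 |D_t+\Delta_t|\le2^{-k}\zeta_t .
\end{equation}
Hence, whenever it bets, $z_{t+1}=D_t+\mu+w_{t+1}$ with $|\mu|\le2\cdot2^{-k}\zeta_t\le|D_t|/4$.

Let $\sum'$ denote a sum over its betting times $t<T$ in $\Blk$. By Lemma~\ref{lem:bet}, the process $\exp\sum'(I_{l,\tau}(D_t)-X_t)$ is a supermartingale in $T$. So $\sum'(I_{l,\tau}(D_t)-X_t)$ ever exceeds $i+j+k+a$ with probability at most $e^{-(i+j+k+a)}$. A union bound over the type and $i,j,k$ gives an almost surely finite $Z\ge0$ such that, for all blocks and all $T$,
\[
 {\sum}'I_{l,\tau}(D_t)\le{\sum}'X_t+i+j+k+Z .
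\]
The total capital is at least the capital of this bettor, so
\[
 {\sum}'X_t\le\sum_{t\in\Blk,\,t<T}\xi_{t+1}+\log\#\Net_{l,k}+l .
\]

Finally, let $t\in\Blk\cap E_k$ with $t\ge l$. By \eqref{eq:close}, $|D_t|\ge\frac89|\Delta_t|>8\cdot2^{-k}\zeta_t$, so the bettor bets. In both branches of its definition,
\[
 I_{l,\tau}(D_t)\ge\frac{\min\{1,D_t^2\}}{128l^2}\ge\frac{\min\{1,\Delta_t^2\}}{200l^2}.
\]
If $|\Delta_t|\ge5le^\tau$, then $|D_t|\ge4le^\tau$ and $I_{l,\tau}(D_t)=\tau/2$. Thus $I_{l,\tau}(D_t)\ge\iota_t$, and \eqref{eq:power} follows.

(c) The level of a test never decreases, so $S_t$ is constant on $Q_t$. Its value there is below $\tau$, because $\hat\theta_t$ has not been rejected. The update \eqref{eq:score} changes the score only on $Q_t$, and by at most $\tau$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:general}}

\begin{proof}
\textit{Step 1: the last phase.}
Here $\delta=0$. By Lemma~\ref{lem:tests}(a), some phase $j$ never ends. Let $t_j$ be its starting time. We do not need $j\ge j^*$. Rejections are permanent and restart times are unbounded, so at every $t\ge t_j$ some point of $\Theta_j$ is rejected by no test. Consequently the sets $\mathcal A_t$ decrease for $t\ge t_j$, and Lemma~\ref{lem:tests}(c) applies to every test of this phase.

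For $t\ge\max\{t_j,k\}$, the $(j,k)$-cube containing $\hat\theta_t$ is the first $(j,k)$-cube that meets $\mathcal A_t$. It can only move forward in a finite ordered set, so it is eventually constant. Since this holds for every $k$, $\hat\theta_t$ converges.

\textit{Step 2: the fixed tests.}
The fixed test of index $k$ has the single block $t\ge\max\{t_j,k\}$. Let $N_k$ be the number of $(j,k)$-cubes visited by $\hat\theta_t$ during this block. The sum of the increments $\xi_{t+1}$ up to any time equals the sum of the scores of these cubes. It is therefore at most $2\tau N_k$, where $\tau=k+j+1$. By \eqref{eq:power},
\begin{equation}\label{eq:fixed}
 \sum_{t\in E_k,\ t\ge\max\{t_j,k,l\}}\iota_t\le2(k+j+1)N_k+\log\#\Net_{l,k}+2k+2l+Z<\infty .
\end{equation}
Since $\zeta_t\ge1$, each term on the left is at least $\min\{1,4^{-k}\}/(200l^2)$. Hence $E_k$ is finite.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lip}}

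\begin{proof}
Keep the notation of the preceding proof. For a Lipschitz family, $\log\#\Net_{l,k}=O(k+1)$, and the $(j,k)$-cubes have volume $c2^{-kd}$ with $c$ independent of $k$.

\textit{Step 1: large errors.}
Fix $k_0$. For all large $k$, the estimates $\hat\theta_t$ with $t\ge k$ lie in a single $(j,k_0)$-cube, so $N_k\le2^{(k-k_0)d}$. Thus $N_k=o(2^{kd})$, and the right side of \eqref{eq:fixed} is $o(k2^{kd})$. Only $O(k)$ times are omitted on the left.

If $|\Delta_t|\ge1$, then $\iota_t\ge1/(200l^2)$. If $|\Delta_t|\ge3^k$ and $k$ is large, then $|\Delta_t|\ge5le^{k+j+1}$ and $\iota_t\ge k/2$. This proves both bounds in \eqref{eq:counts}.

\textit{Step 2: small errors.}
Fix $i$, and let $\Blk_k$ be the block of level $k$ of the moving test of index $i$ in the last phase; it may be empty. Integrating \eqref{eq:score} over $[-j,j)^d$ and using Lemma~\ref{lem:tests}(c) gives, for all large $T$,
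\[
 c\sum_k2^{-kd}\sum_{t\in\Blk_k,\ t<T}\xi_{t+1}=\int S_T(\theta)\,d\theta\le2(i+j+1)(2j)^d .
\]
Multiply \eqref{eq:power} by $2^{-kd}$ and sum over $k$. The additive terms are $O(k+1)$, so their contribution is finite. Hence
\[
 \sum_t2^{-dm_t}\min\{1,\Delta_t^2\}\,\one\{t\in E_{i+m_t}\}<\infty .
\]
Since $2^{dm_T}\le(T+1)^{d/(d+2)}$, Kronecker's lemma gives
\begin{equation}\label{eq:moving}
 \sum_{t<T}\min\{1,\Delta_t^2\}\,\one\{t\in E_{i+m_t}\}=o(T^{d/(d+2)}).
\end{equation}

\textit{Step 3: summation.}
Put $\Lambda_T=(\sum_{t<T}\zeta_t^\gamma)^{d/(d+2)}\ge T^{d/(d+2)}$. In this step, $C$ is independent of $i$ and $T$. Every time belongs to at least one of three groups.

Times $t\notin E_{i+m_t}$ contribute to $\Reg_T$ at most
\[
 81\cdot4^{-i}\sum_{t<T}4^{-m_t}\zeta_t^2\le C4^{-i}\sum_{t<T}(t+1)^{-2/(d+2)}\zeta_t^2\le C4^{-i}\Lambda_T .
\]
The last inequality follows by summation by parts from $\sum_{t<T}\zeta_t^2=O(T)$.

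Times $t\in E_{i+m_t}$ with $|\Delta_t|\le1$ contribute $o(\Lambda_T)$, by \eqref{eq:moving}.

A time with $|\Delta_t|>1$ lies either in the finite set $E_i$ or in $E_{k+1}\setminus E_k$ for some $k\ge i$. In the second case $\Delta_t^2\le81\cdot4^{-k}\zeta_t^2$. By \eqref{eq:counts} and H\"older's inequality, these times contribute at most
\[
 C\sum_{k\ge i}4^{-k}\big((k+1)2^{kd}\big)^{\frac2{d+2}}\Lambda_T
 =C\Lambda_T\sum_{k\ge i}(k+1)^{\frac2{d+2}}\,2^{-\frac{4k}{d+2}} .
\]
The last series converges. Divide by $\Lambda_T$, let $T\to\infty$, and then let $i\to\infty$. This proves \eqref{eq:open}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textit{Step 1: the signal recursion.}
By Lemma~\ref{lem:general}, the estimates converge and stay in one set $\Theta_j$. The inequality $V_{t+1}^2\ge\lambda V_t^2$ and \eqref{eq:mp} give $1+\|Y_t\|+\|U_t^-\|\le CV_t$. The growth bound on $\psi$ then gives
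\begin{equation}\label{eq:xV}
 x_t\le cV_t\quad\text{for all }t,
\end{equation}
with a path-dependent $c\ge1$. Put $v_t=1+\bar r+2|w_t|$. From $V_{t+1}^2\le\lambda V_t^2+1+y_{t+1}^2+w_{t+1}^2$ we obtain
\begin{equation}\label{eq:rec}
 V_{t+1}\le\rho V_t+|\Delta_t|+v_{t+1}.
\end{equation}
Put $\kappa=(1-\rho)/2$ and $\rho_0=\rho+\kappa<1$. We shall use the following consequence of Minkowski's inequality. If $V_{t+1}\le\rho'V_t+e_t$ for $t_0\le t<T$, with $0\le\rho'<1$ and $e_t\ge0$, then for $s\ge1$,
\begin{equation}\label{eq:conv}
 \Big(\sum_{t=t_0}^TV_t^s\Big)^{1/s}\le\frac1{1-\rho'}\Big[V_{t_0}+\Big(\sum_{t=t_0}^{T-1}e_t^s\Big)^{1/s}\Big].
\end{equation}

\textit{Step 2: linear growth.}
In case (a), Lemma~\ref{lem:general} and \eqref{eq:xV} give $\Delta_t=o(V_t)$. So $V_{t+1}\le\rho_0V_t+v_{t+1}$ for all large $t$. By \eqref{eq:conv},
\begin{equation}\label{eq:linear}
 \sum_{t<T}\zeta_t^s=O\Big(T+\sum_{t\le T}|w_t|^s\Big),\qquad s\ge1 .
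\end{equation}

\textit{Step 3: peaks under superlinear growth.}
Consider case (b), and let $t_0$ exceed every element of $E_0$. For large $T$, the growth condition on $\phi$ allows us to choose an integer $k=k(T)$ such that $2^{kd}/\log T$ stays between two positive constants and
\[
 9\cdot2^{-k}c\,\phi(cT)\le\kappa .
\]
If $V_t\le T$, then $9\cdot2^{-k}\zeta_t\le\kappa V_t$ by \eqref{eq:xV}.

For $t\ge t_0$, let $g_t=\#\{0\le n\le k:t\in E_n\}$ if $|\Delta_t|\ge3^k$, and $g_t=0$ otherwise. The sets $E_n$ increase and $t\notin E_0$. So in the first case $t\notin E_{k-g_t}$, that is, $|\Delta_t|\le9\cdot2^{g_t-k}\zeta_t$. In both cases \eqref{eq:rec} gives, provided that $V_t\le T$,
\[
 V_{t+1}\le2^{g_t}\rho_0V_t+3^k+v_{t+1}.
\]
By the second bound in \eqref{eq:counts},
\[
 G:=\sum_{t\ge t_0}g_t\le\sum_{n\le k}\#\{t\in E_n:|\Delta_t|\ge3^n\}=o(2^{kd})=o(\log T).
\]
Suppose that $t_0\le t\le T$ and that $V_s\le T$ for $t_0\le s<t$. Iterating and using Lemma~\ref{lem:noise},
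\begin{equation}\label{eq:peak}
 V_t\le2^G\Big(V_{t_0}+\frac{3^k+\max_{s\le T}v_s}{1-\rho_0}\Big)\le T^{1/\beta+o(1)} .
\end{equation}
For large $T$ the right side is below $T$. By induction, \eqref{eq:peak} holds for all $t_0\le t\le T$.

\textit{Step 4: energy under superlinear growth.}
For $t_0\le t<T$ we now have
\[
 V_{t+1}\le\rho_0V_t+v_{t+1}+1+|\Delta_t|\,\one\{t\in E_k,\ |\Delta_t|\ge1\}.
\]
By \eqref{eq:counts}, the indicator is nonzero at most $O(k2^{kd})=T^{o(1)}$ times. Also $|\Delta_t|\le9\zeta_t\le T^{1/\beta+o(1)}$ by \eqref{eq:peak}. Hence \eqref{eq:conv} and Lemma~\ref{lem:noise} give $\sum_{t\le T}V_t^s=O(T)$ for $1\le s<\beta$. Since $\zeta_t=O(V_t^{1+\epsilon})$ for every $\epsilon>0$,
\begin{equation}\label{eq:super}
 \sum_{t<T}\zeta_t^s=O(T),\qquad1\le s<\beta .
\end{equation}

\textit{Step 5: conclusion.}
In both cases $\sum_{t<T}\zeta_t^2=O(T)$, which gives stability. Since $\Delta_t=o(\zeta_t)$, it follows that $\Reg_T=o(T)$. The tracking statement follows from \eqref{eq:transfer}.
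\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}

\begin{proof}
In both parts $\sum_{t<T}\zeta_t^2=O(T)$, so \eqref{eq:open} applies.

(i) Inserting \eqref{eq:linear} with $s=\gamma$ gives \eqref{eq:rate}. Now assume \eqref{eq:moment} and \eqref{eq:adm}. If $\beta>\gamma$, then $\sum_{t\le T}|w_t|^\gamma=O(T)$ by Lemma~\ref{lem:noise}. If $\beta\le\gamma$, the same lemma gives
\[
 \Big(\sum_{t\le T}|w_t|^\gamma\Big)^{2/\gamma}\le\Big(\sum_{t\le T}|w_t|^\beta\Big)^{2/\beta}=o(b_T).
\]
Since $T^{2/\gamma}=O(b_T)$, we get $\Reg_T=o(b_T)$ in both cases.

(ii) If $\beta>\gamma$, use \eqref{eq:super} with $s=\gamma$. Otherwise, for $2\le s<\beta$,
\[
 \Big(\sum_{t<T}\zeta_t^\gamma\Big)^{2/\gamma}\le\Big(\sum_{t<T}\zeta_t^s\Big)^{2/s}=O(T^{2/s}),
\]
and $s$ may be taken arbitrarily close to $\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:robust}}

\begin{proof}
Choose $k\ge0$ with $\delta\le2^{-k}<2\delta$. The fixed tests of indices $0,\dots,k$ are valid.

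\textit{Step 1: count the times in $E_k$.}
If there is a last phase, no estimate selected in it has been rejected by any test, as in the proof of Lemma~\ref{lem:general}. Suppose instead that there are infinitely many phases. By Lemma~\ref{lem:tests}(a), in all late phases $\theta^*$ is rejected by none of the fixed tests of indices $0,\dots,k$. By item~2 of Algorithm~1, the same is then true of each selected estimate.

In either case, outside a finite initial interval of time, Lemma~\ref{lem:tests}(c) applies to the fixed test of index $k$. In phase $j$, the sum of its increments is then at most $2(k+j+1)\#\Net_{j,k}$. The numbers $\#\Net_{j,k}$ are bounded in $j$, because $\Theta$ is bounded and $\omega_j$ does not depend on $j$. Each $t\in E_k$ has $\iota_t\ge4^{-k}/(200l^2)$. So \eqref{eq:power} shows that phase $j$ contains $O(j^3)$ elements of $E_k$. Only $O(\log\log T)$ phases begin before time $T$, and therefore
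\begin{equation}\label{eq:few}
 \#\{t\in E_k:t<T\}=O\big((\log\log T)^4\big).
\end{equation}

\textit{Step 2: bound the signals.}
Put $h_t=|\Delta_t|+|\eta_t|$. The recursion \eqref{eq:rec} holds with $h_t$ in place of $|\Delta_t|$. Since $\Theta$ is bounded, \eqref{eq:xV} holds and $h_t\le CV_t$ for all $t$.

For large $t\notin E_k$,
\begin{equation}\label{eq:good}
 h_t\le19\delta x_t\le19\delta c_*V_{t+1}\le\tfrac12(1-\rho)V_{t+1}.
\end{equation}
At these times $V_{t+1}\le\rho_1V_t+2v_{t+1}$, where $\rho_1=2\rho/(1+\rho)\in(\rho,1)$. At the times in $E_k$, the same inequality holds after multiplying its right side by a constant. By \eqref{eq:few} and Lemma~\ref{lem:noise}, $\max_{t\le T}V_t\le T^{1/\beta+o(1)}$. Since $\beta>2$,
\[
 \sum_{t\in E_k,\ t<T}h_t^2=o(T).
\]
For all large $t$ we have $V_{t+1}\le\rho_1V_t+2v_{t+1}+h_t\one\{t\in E_k\}$. Apply \eqref{eq:conv} with $s=2$, using $1-\rho_1\ge(1-\rho)/2$ and $\limsup W_T/T\le\sigma^2$. This gives
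\[
 \limsup_{T\to\infty}\Big(\frac1T\sum_{t\le T}V_t^2\Big)^{1/2}\le\frac{4(1+\bar r+2\sigma)}{1-\rho},
\]
and stability follows.

\textit{Step 3: the residual.}
By \eqref{eq:good} and the last two displays, $\limsup T^{-1}\sum_{t<T}h_t^2$ is at most the bound in the theorem. This covers $\Reg_T/T$. Lemma~\ref{lem:noise} with $a_t=\eta_t-\Delta_t$ gives
\[
 \mathcal J_T-\frac{W_T}T=\frac1T\sum_{t<T}(\eta_t-\Delta_t)^2+o(1),
\]
which covers the tracking error.
\end{proof}

\section{Conclusion}\label{sec:concl}

For invertible, minimum-phase, Lipschitz-parameterized systems with linear growth and noise moments of order $\beta>2$, the regret rates that feedback can guarantee are exactly those satisfying \eqref{eq:adm}. The other terms in the LS bound are due to the estimator. The regulator that attains these rates also remains asymptotically optimal up to the critical growth $x(\log x)^{1/d}$. For bounded parameter sets and linear growth, it has a quadratic residual under small model errors.

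The upper bounds are asymptotic, with path-dependent constants, and the grid search is expensive when $d$ is large. Finite-time bounds, and efficient implementations for structured families, remain open.

\appendix

\section{Lower bounds for arbitrary causal controllers}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\textit{The parameter set.}
Given integers $\ell_n\ge2$, put $M_n=\ell_n^d$, $a_0=1$ and $a_n=a_{n-1}/(2\ell_n)$. Let
\[
 \Theta=\Big\{\sum_{n\ge1}2a_n\mathbf e_n:\ \mathbf e_n\in\{0,\dots,\ell_n-1\}^d\Big\}\subset[0,1]^d .
\]
This set is compact. Number the possible values of $\mathbf e_n$ by $1,\dots,M_n$, and call the resulting number $\theta_n$ the $n$th digit of $\theta$. Define the ultrametric $\mathsf d(\theta,\vartheta)=a_n$, where $n$ is the first index at which the digits differ, and $\mathsf d(\theta,\theta)=0$. Since $\sum_{m>n}2a_m(\ell_m-1)\le a_n$,
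\begin{equation}\label{eq:sep}
 \mathsf d(\theta,\vartheta)\le|\theta-\vartheta|_\infty .
\end{equation}
Take $y_0=0$. Draw the digits of $\theta^*$ independently and uniformly, independently of the noise and of the controller's random seed. By Fubini's theorem, it suffices to prove each conclusion almost surely under the joint law.

\medskip\noindent\textit{(i) Gaussian noise.}
The map $\psi(\theta)=\sum_n2(\theta_n-1)\prod_{m\le n}(2M_m)^{-1}$ is a homeomorphism of $\Theta$ onto a compact subset of $[0,1]$. Set $f(\theta,y,\psi(\vartheta))=\mathsf d(\theta,\vartheta)$. Extend $f$ in $u$ affinely across the bounded gaps of $\psi(\Theta)$, and as a constant on the two unbounded ones. Then
\[
 f(\theta,y,u)=\int\mathsf d(\theta,\vartheta)\,\pi_u(d\vartheta),
\]
where $\pi_u$ is a probability measure on at most two points and does not depend on $\theta$. This $f$ is continuous, is $1$-Lipschitz in $\theta$ by \eqref{eq:sep}, and vanishes at $u=\psi(\theta)$.

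Choose times $T_n>T_{n-1}$ recursively, with $\ell_n=\lceil(4^nT_n)^{1/(d+2)}\rceil$. Then
\[
 \frac{a_n^2T_n}{M_n}\le4^{-n},\qquad a_n^2T_n\ge\frac{a_{n-1}^24^{-n}}{16}\,T_n^{d/(d+2)} .
\]
By the hypothesis on $(b_T)$, $T_n$ can be chosen so that $M_n\ge2^n$ and $a_n^2T_n\ge nb_{T_n}$.

Fix $n$ and the first $n-1$ digits of $\theta$. Say that $u$ \emph{tries} the value $s$ if $\pi_u$ charges a point with these first $n-1$ digits and with $n$th digit $s$. Each input tries at most two values. The function
\[
 f_0(u)=\int\max\{a_n,\mathsf d(\theta,\vartheta)\}\,\pi_u(d\vartheta)
\]
depends on $\theta$ only through the fixed digits, and
\[
 f_0\ge a_n,\qquad0\le f_0(u)-f(\theta,y,u)\le a_n\one\{u\text{ tries }\theta_n\}.
\]
Let $N(s)$ count the times $t<T_n$ at which $u_t$ tries $s$, so that $\sum_sN(s)\le2T_n$. Let $\PP_0$ and $\PP_\theta$ be the laws of the record up to time $T_n$ under the plants $f_0$ and $f(\theta,\cdot)$, with standard Gaussian noise. The chain rule for relative entropy gives
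\[
 \mathrm{KL}(\PP_0\|\PP_\theta)\le\tfrac12a_n^2\,\E_0N(\theta_n).
\]
Average over the remaining digits. By the inequalities of Markov, Pinsker and Jensen, the average of $\PP_\theta\{N(\theta_n)>T_n/2\}$ is at most
\[
 \frac4{M_n}+\Big(\frac{a_n^2T_n}{2M_n}\Big)^{1/2}\le5\cdot2^{-n}.
\]
If $N(\theta_n)\le T_n/2$, then $\Reg_{T_n}\ge a_n^2T_n/2\ge nb_{T_n}/2$. The Borel--Cantelli lemma proves (i).

\medskip\noindent\textit{A common construction for (ii) and (iii).}
We use the four-point noise law of \cite{li}. Given numbers $B_t\ge2$, let the $w_t$ be independent and symmetric. With probability $B_t^{-\beta}$ let $|w_t|=B_t$, which we call a \emph{spike}. Otherwise let $w_t^2=(1-B_t^{2-\beta})/(1-B_t^{-\beta})\le1$. Then $\E w_t^2=1$ and $\E|w_t|^\beta\le2$.

Partition the positive integers into consecutive finite intervals $J_1,J_2,\dots$. Let $\underline B_n$ and $\overline B_n$ be the minimum and maximum of $B_t$ on $J_n$. We shall choose these, and numbers $F_n$ and $c_n>0$, so that $F_0=1$ and
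\begin{equation}\label{eq:design}
 \underline B_n\ge30F_{n-1},\qquad F_n\ge2\overline B_n,\qquad c_n\le\min\{4,\ a_n\phi(\underline B_n/3)\}.
\end{equation}
Let $\chi_n:\R\to[0,1]$ be continuous, equal to one on $[\underline B_n/2,F_n]$, and zero outside $(\underline B_n/3,2F_n)$. The supports are disjoint. Define
\[
 f(\theta,y,u)=\sum_nc_n|y|\,\chi_n(|y|)\min\{1,\ 2|M_nu-\theta_n|\}.
\]
This $f$ is continuous. If $\theta_n\ne\vartheta_n$, then $|\theta-\vartheta|_\infty\ge a_n$ by \eqref{eq:sep}. Together with \eqref{eq:design}, this gives Assumption~\ref{ass:family} with $\omega_j(h)=h$. A bounded inverse at the zero reference is $\psi=\theta_n/M_n$ where $\chi_n(|y|)>0$, and $\psi=0$ elsewhere. Say that $u$ \emph{hits} the value $s$ if $|M_nu-s|<1/2$. For a given $n$, each input hits at most one value.

Suppose that $J_n$ contains a spike, and let $t_n$ be the first one. If $|y_t|\le9F_{n-1}$, then only the terms of index less than $n$ can be nonzero, so $0\le f_t(\theta^*)\le8F_{n-1}$. Also $|w_t|\le F_{n-1}$ for $t<t_n$. By induction, $|y_t|\le9F_{n-1}$ for all $t<t_n$, and
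\begin{equation}\label{eq:entry}
 B_{t_n}/2\le|y_{t_n}|\le2B_{t_n}.
\end{equation}
Let $\mathcal G_n$ be generated by the whole noise sequence, the seed and the first $n$ digits of $\theta^*$. The induction shows that the record up to and including $y_{t_n}$ and $u_{t_n}$ is $\mathcal G_{n-1}$-measurable.

\medskip\noindent\textit{(ii) Noise peaks.}
By scaling, assume that $b_T\ge1$. Take $\ell_n=2$, $c_n=a_n=4^{-n}$, $B_t=100^n\sqrt{b_{t+1}}$ on $J_n$, and $F_n=2\overline B_n$. Then \eqref{eq:design} holds with $\phi\equiv1$. Since $\sum b_t^{-\beta/2}=\infty$, we can choose $J_n$ so long that $\sum_{t\in J_n}B_t^{-\beta}\ge n$. The probability that $J_n$ has no spike is then at most $e^{-n}$, so almost surely $t_n$ exists for all large $n$.

Given $\mathcal G_{n-1}$, the input $u_{t_n}$ fails to hit $\theta_n^*$ with probability at least $1/2$. This event belongs to $\mathcal G_n$. By L\'evy's conditional Borel--Cantelli lemma, it occurs infinitely often. When it occurs, \eqref{eq:entry} gives
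\[
 \Reg_{t_n+1}\ge(4^{-n}B_{t_n}/2)^2=625^n\,b_{t_n+1}/4 .
\]

\medskip\noindent\textit{(iii) Supercritical growth.}
For a number $A_n$ to be chosen, put
\[
 H_n=\lceil n\log_2A_n\rceil,\qquad \ell_n=\lceil(2H_n)^{1/d}\rceil,\qquad c_n=4,\qquad F_n=2\cdot6^{H_n}A_n .
\]
Let $J_n$ have length $\lceil nA_n^\beta\rceil+H_n$, with $B_t=A_n$ on it. We have $1/a_n\le C_n(\log A_n)^{1/d}$, where $C_n$ depends only on $n$, $d$ and the earlier choices. By the hypothesis on $\phi$, we can choose $A_n$ with
\[
 a_n\phi(A_n/3)\ge4,\qquad A_n\ge30F_{n-1},\qquad A_n\ge n+\max J_{n-1},
\]
where $\max J_0=0$. Then \eqref{eq:design} holds and $\max J_n\le A_n^{\beta+2}$.

Almost surely, for all large $n$, $t_n$ exists and lies among the first $\lceil nA_n^\beta\rceil$ times of $J_n$. From time $t_n$, run the controller for $H_n$ steps against the auxiliary plant $y_{t+1}=4|y_t|+w_{t+1}$. Here $|w_{t+1}|\le A_n$, so \eqref{eq:entry} and induction give $2|y_t|\le|y_{t+1}|\le6|y_t|$. Thus $|y_t|$ stays in $[A_n/2,F_n]$, where $\chi_n=1$, and its final value is at least $2^{H_n}A_n/2\ge A_n^n$.

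The inputs of this run are $\mathcal G_{n-1}$-measurable, and they hit at most $H_n\le M_n/2$ values. With conditional probability at least $1/2$, none of them hits $\theta_n^*$. In that case the true trajectory coincides with the auxiliary one. By L\'evy's lemma, for infinitely many $n$ we have $|y_t|\ge A_n^n$ at some time $t_n\le t\le A_n^{\beta+2}$. This proves (iii).
\end{proof}

\section{Proofs of Lemmas~\ref{lem:noise} and~\ref{lem:bet}}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
We use Chow's theorem \cite[Theorem~2.17]{hall}: for $1\le r\le2$, a series of martingale differences $\varepsilon_{t+1}$ converges almost surely on the event $\sum_t\Et|\varepsilon_{t+1}|^r<\infty$.

Put $A_T=1+\sum_{t<T}a_t^2$. Since $\sum_ta_t^2/A_{t+1}^2\le1$, the series $\sum_ta_tw_{t+1}/A_{t+1}$ converges. The first claim follows from Kronecker's lemma if $A_T\to\infty$, and from Abel's test otherwise.

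For the remaining claims, stop before $\Et|w_{t+1}|^\beta$ exceeds a fixed integer, and afterwards let the integer tend to infinity. For (i), apply Chow's theorem to $(|w_{t+1}|^s-\Et|w_{t+1}|^s)/(t+1)$ with $r=\min\{2,\beta/s\}>1$, and then use Kronecker's lemma. For (ii), the stopped series $\sum_t|w_t|^\beta b_t^{-\beta/2}$ has finite mean, so it converges, and Kronecker's lemma applies again. The choices $b_T=T^{2/\beta+\epsilon}$, $\epsilon>0$, give the bound on the maximum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bet}]
Since $X_{l,\tau}(D,D-z)=-X_{l,\tau}(D,z)$, the second inequality follows from the first, applied to $-\mu$ and $-w_{t+1}$.

Suppose that $|D|<4le^\tau$. Put $\alpha=D/[8(l^2+D^2)]$ and $\chi=\alpha(\mu+w_{t+1}-D/2)$. Then
\[
 \Et\chi\le-\frac{\alpha D}4,\qquad
 \Et\chi^2\le\alpha^2\Big(\frac{9D^2}{16}+l^2\Big)\le\frac{\alpha D}8 .
\]
For every real $x$ one has $e^{\operatorname{sat}(x)}\le1+x+x^2$. This is standard for $|x|\le1$; otherwise use $e\le3$ or $e^{-1}\le3/4$. Hence
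\[
 \Et e^{\operatorname{sat}(\chi)}\le1-\alpha D/8\le e^{-I_{l,\tau}(D)} .
\]

Suppose that $|D|\ge4le^\tau$. The payoff equals $-\tau$ unless $|w_{t+1}|\ge|D|/4$. By Chebyshev's inequality, that event has conditional probability at most $16l^2/D^2\le e^{-2\tau}$. The conditional mean of the exponential is therefore at most $2e^{-\tau}\le e^{-\tau/2}$, because $\tau\ge2$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{astrom} K.~J. \AA str\"om and B.~Wittenmark, ``On self tuning regulators,'' \emph{Automatica}, vol.~9, 1973.
\bibitem{li} H.~Li, ``Adaptive control for general nonlinear stochastic systems,'' arXiv:2610.35182, 2026.
\bibitem{guochen} L.~Guo and H.-F. Chen, ``The \AA str\"om--Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers,'' \emph{IEEE Trans. Autom. Control}, vol.~36, 1991.
\bibitem{guo1995} L.~Guo, ``Convergence and logarithm laws of self-tuning regulators,'' \emph{Automatica}, vol.~31, 1995.
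\bibitem{guo1996} L.~Guo, ``Self-convergence of weighted least-squares with applications to stochastic adaptive control,'' \emph{IEEE Trans. Autom. Control}, vol.~41, 1996.
\bibitem{zhang} L.~Zhang, B.~Wahlberg, and S.~Zhang, ``Stochastic adaptive control for systems with nonlinear parameterization: Almost sure stability and tracking,'' arXiv:2604.06980, 2026.
\bibitem{guo1997} L.~Guo, ``On critical stability of discrete-time adaptive nonlinear control,'' \emph{IEEE Trans. Autom. Control}, vol.~42, 1997.
\bibitem{xieguo} L.-L. Xie and L.~Guo, ``Fundamental limitations of discrete-time adaptive nonlinear control,'' \emph{IEEE Trans. Autom. Control}, vol.~44, 1999.
\bibitem{liguo} C.~Li and L.~Guo, ``On feedback capability in a class of nonlinearly parameterized uncertain systems,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.
\bibitem{liu} Z.~Liu, ``Fundamental limits of adaptive stabilization with an unknown growth exponent,'' arXiv:2609.02740, 2026.
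\bibitem{martensson} B.~M\aa rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Syst. Control Lett.}, vol.~6, 1985.
\bibitem{fubarmish} M.~Fu and B.~R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Autom. Control}, vol.~31, 1986.
\bibitem{safonov} M.~G. Safonov and T.-C. Tsao, ``The unfalsified control concept and learning,'' \emph{IEEE Trans. Autom. Control}, vol.~42, 1997.
\bibitem{ho} D.~Ho, H.~M. Le, J.~C. Doyle, and Y.~Yue, ``Online robust control of nonlinear systems with large uncertainty,'' in \emph{Proc. AISTATS}, 2021; arXiv:2103.11055.
\bibitem{doron} I.~Doron-Arad, I.~Mehalel, and E.~Mossel, ``Online realizable regression and applications for ReLU networks,'' arXiv:2602.19172, 2026.
\bibitem{robbins} H.~Robbins, ``Statistical methods related to the law of the iterated logarithm,'' \emph{Ann. Math. Statist.}, vol.~41, 1970.
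\bibitem{shafer} G.~Shafer, ``Testing by betting: A strategy for statistical and scientific communication,'' \emph{J. Roy. Statist. Soc. A}, vol.~184, 2021.
\bibitem{catoni} O.~Catoni, ``Challenging the empirical mean and empirical variance: A deviation study,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~48, 2012.
\bibitem{wangramdas} H.~Wang and A.~Ramdas, ``Catoni-style confidence sequences for heavy-tailed mean estimation,'' \emph{Stochastic Process. Appl.}, vol.~163, 2023.
\bibitem{lepski} O.~V. Lepskii, ``On a problem of adaptive estimation in Gaussian white noise,'' \emph{Theory Probab. Appl.}, vol.~35, 1990.
\bibitem{bubeck} S.~Bubeck, V.~Perchet, and P.~Rigollet, ``Bounded regret in stochastic multi-armed bandits,'' in \emph{Proc. COLT}, 2013.
\bibitem{kleinberg} R.~Kleinberg, A.~Slivkins, and E.~Upfal, ``Bandits and experts in metric spaces,'' \emph{J. ACM}, vol.~66, 2019.
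\bibitem{hall} P.~Hall and C.~C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\end{thebibliography}

\end{document}
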